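# Learning Tensor Dictionaries at Every Polynomial Overcompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *tensor dictionary* of degree $d$ is a matrix $\mathbf D\in\mathbb R^{M\times K}$ acting on the $K\asymp n^d$ dimensional space of symmetric $d$-tensors over $\mathbb R^n$. Its atoms $\mathbf Dz^{\otimes d}$ form a continuum, and each sample is a combination of $s$ random atoms. For $s=1$, recovering $\mathbf D$ is the problem of learning a polynomial transformation of a Gaussian. Above degree two, earlier guarantees require every row of $\mathbf D$ to have constant tensor rank and $M$ to be a large power of $n$. We introduce **CORAL** (**Co**rrelation-weighted **R**eplica **Al**ternation). We prove that for every odd $d\ge3$ and every $\gamma>0$, it recovers a dense Gaussian dictionary with as few as $M=n^\gamma$ rows, to any accuracy $\varepsilon$, in time polynomial in $n$, $s$ and $1/\varepsilon$. This includes the range $n\ll M\ll n^{d/2}$, where no efficient way to decode a sample is known even when $\mathbf D$ is given. It also includes the range $M<n$, where decoding is impossible. The algorithm runs alternating minimization on *weak coordinates*: polynomials in the data that need not be close to the latent vector, but whose independent replicas have the same joint moments as that vector, up to a small error.

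## 1 Introduction

Dictionary learning seeks a set of atoms such that each observation is a combination of a few of them. Most of its theory concerns finitely many atoms. Many natural atomic sets, however, are continuous. Linear images of rank-one matrices and tensors are the basic examples, and the range of a generative network with polynomial activations is another. For such sets there is no finite list of directions to find. One must recover the map that parametrizes the atoms without ever observing a parameter.

We study this problem for samples
$$y=\mathbf Dx,\qquad x=\sum_{i=1}^s w_i\,z_i^{\otimes d},$$
where $\mathbf D$, the weights $w_i$ and the vectors $z_i\in\mathbb R^n$ are unknown. Tensor rank takes the place of sparsity. As in the finite problem, the main interest lies in *overcomplete* dictionaries, for which $K\gg M$.

### 1.1 Prior Work

Provable recovery of finite dictionaries began with Spielman et al. (2012) for square matrices. Arora et al. (2014) and Agarwal et al. (2013) treated overcomplete matrices at sparsity up to about $\sqrt M$. Sum-of-squares methods reach nearly linear and linear sparsity (Barak et al., 2015; Ma et al., 2016). When the coefficients are independent, decomposing a high-order cumulant handles generic dictionaries of any polynomial overcompleteness (Goyal et al., 2014).

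Our starting point is the method of Novikov and White (2022) for almost-linear sparsity. They weight samples by their correlation with a given sample, extract a subspace from the weighted covariance, and only afterwards look for atoms. Their first step still makes sense for a continuum of atoms. Their later steps, which identify supports, do not.

Soh and Chandrasekaran (2019) proposed learning linear images of rank-one matrices. They proved local convergence of an alternating method and left initialization open. The closest work is that of Chen et al. (2023), who study the case $s=1$ in a smoothed model. They learn quadratic maps when $M$ is at least about $n^2$. For odd $d\ge3$, they learn maps whose rows have constant tensor rank $r$, provided $M\ge n^{\Omega(dr)}$. A typical tensor has rank of order $n^{d-1}$, so typical maps fall outside their result.

Even with $\mathbf D$ known, recovering $x$ from $y$ is a tensor regression problem. Known efficient methods need $M$ of order $n^{d/2}$, and there is low-degree evidence that this cannot be avoided (Luo and Zhang, 2024). Any learning method with a sparse coding step meets this barrier.

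### 1.2 Our Contribution

We show that learning does not meet it. For every odd $d\ge3$, a Gaussian tensor dictionary can be learned in polynomial time whenever $M$ and $K$ are polynomially related. There is no restriction on the sparsity, no initial guess is needed, and the error tends to zero as the number of samples grows. To our knowledge, this is the first polynomial-time guarantee for dense overcomplete polynomial maps of degree above two. It is an average-case result, so it does not subsume the smoothed results of Chen et al.

Several ingredients have precedents.

- Correlation weighting follows Novikov and White.
- Splitting coordinates into views is standard in moment methods (Anandkumar et al., 2014), and contracting several moment tensors before a spectral step appears in Moitra and Wein (2019).
- Inner-product kernels are known to favor low-degree spherical harmonics (see Ghorbani et al., 2021).
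- Fresh randomness in each alternating step is used by Jain et al. (2013).
- Our cancellation of first-order errors resembles the orthogonalized estimators of Chernozhukov et al. (2018).

The new elements are the weak coordinates and the proof that alternating minimization contracts their error.

### 1.3 Intuition

Let $v=\mathbf Dz^{\otimes d}$ be one atom. If $z$ were known, regressing $v$ on $z^{\otimes d}$ would give $\mathbf D$. This regression uses only the averages $E[v_a z^{\otimes d}]$. It is therefore enough to find functions $f_1,\dots,f_d$ of $v$ with
$$E[v_a\, f_1\otimes\cdots\otimes f_d]\approx E[v_a z^{\otimes d}].$$

Write $f_i=z+g_i(z)$, and suppose the $f_i$ are built from disjoint sets of rows of $\mathbf D$. The errors $g_i$ are then independent random functions of $z$. Their effect on the average is governed by the covariance of $g_i$ *between two independent points*. This covariance can be tiny even when the variance at one point is enormous.

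We obtain a first such $f$ by correlation weighting. We then improve it by alternating a regression step with a decoding step, using a separate replica of $f$ for each occurrence of $z$. Each round gains a power of $n$. After a bounded number of rounds, ordinary moment matching converges.

## 2 Conventions and Data Model

Let $\mathrm{Sym}$ be the Euclidean space of symmetric tensors in $(\mathbb R^n)^{\otimes d}$, identified isometrically with $\mathbb R^K$. The rows of $\mathbf D$ are tensors $T_1,\dots,T_M\in\mathrm{Sym}$. For an $n\times n$ matrix $R$, we write $R\cdot\mathbf D$ for the dictionary with rows $R^{\otimes d}T_a$. The latent vectors will be rotation invariant, so $\mathbf D$ can be recovered only up to this action of the orthogonal group $O(n)$.

**Definition 2.1 ($\varepsilon$-close).** Dictionaries $\widehat{\mathbf D}$ and $\mathbf D$ are *$\varepsilon$-close* if $\|\widehat{\mathbf D}-O\cdot\mathbf D\|_F\le\varepsilon$ for some $O\in O(n)$.

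### 2.1 Notation and conventions

An odd integer $d\ge3$ and a number $\gamma\in(0,1]$ are fixed, and $n\to\infty$. "Bounded" means bounded independently of $n$. Constants in $\lesssim$ and $\asymp$ may depend on any bounded parameter. We write $X=O_P(a)$ if $X/a$ is bounded in probability. "With high probability" means with probability tending to one. Running times count real arithmetic operations.

The vectors $z,z'$ are independent and uniform on the sphere $\mathbb S$ of radius $\sqrt n$. Averages over them are denoted $E$, while $\mathbb E$ is expectation over the dictionary and any auxiliary randomness. For $Z\in\mathrm{Sym}$ and $Q\in(\mathbb R^n)^{\otimes(d-1)}$, the contraction of $Z$ with $Q$ is $Z[Q]\in\mathbb R^n$.

We use standard facts about spherical harmonics (Dai and Xu, 2013). A polynomial $X$ on $\mathbb S$ decomposes as $\sum_kX_k$, where $X_k$ is harmonic of degree $k$. The scalar harmonics of degree $k$ have dimension $N_k\asymp n^k$. Put
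$$\theta=\langle z,z'\rangle/\sqrt n .$$
Each moment of $\theta$ is within $O(1/n)$ of the standard normal moment. Hence the orthonormal polynomials $\chi_k$ of $\theta$ converge to the normalized Hermite polynomials, and $\chi_1(\theta)=\theta$. By the Funk–Hecke formula, the integral operator with kernel $\varphi(\theta)$ multiplies harmonics of degree $k$ by
$$\lambda_k(\varphi)=N_k^{-1/2}E[\varphi(\theta)\chi_k(\theta)].\tag{1}$$

Let $\boldsymbol\Sigma=E[z^{\otimes d}(z^{\otimes d})^T]$, acting on $\mathrm{Sym}$. This space is a sum of inequivalent irreducible $O(n)$-modules, one of dimension $N_k$ for each $k=1,3,\dots,d$. On the $k$-th of these, $\boldsymbol\Sigma$ has eigenvalue $\sigma_k=\lambda_k(n^{d/2}\theta^d)\asymp n^{(d-k)/2}$. Thus
$$\|\boldsymbol\Sigma^{-1}\|_2\lesssim1,\qquad \sigma_k^2N_k\asymp n^d,\qquad\|\boldsymbol\Sigma\|_F\lesssim n^{d/2}.\tag{2}$$

### 2.2 Data Model

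**Definition 2.2 (Gaussian tensor dictionary model).** The matrix $\mathbf D$ has independent $N(0,1)$ entries, and $n^\gamma\le M\le n^{1/\gamma}$. Given $\mathbf D$, the samples are independent copies of
$$y=\mathbf D\sum_{i=1}^sw_iz_i^{\otimes d}.$$
Here the $z_i$ are uniform on $\mathbb S$, the $w_i$ are copies of a variable $W$, and all are independent. The second moment of $W$ is at least one, and each of its moments is bounded. The learner knows $n,d,s$ and the law of $W$.

If $W$ has the law of $(\|\xi\|_2/\sqrt n)^d$ with $\xi\sim N(0,I_n)$, then $wz^{\otimes d}$ has the law of $\xi^{\otimes d}$. So Gaussian latent vectors are included.

### 2.3 Weak Coordinates

All functions on $\mathbb S$ below are polynomials of bounded degree with values in a Euclidean space.

**Definition 2.3 (Weak norm).** Set
$$\|X\|_w^2=\sum_kn^{-k/2}E\|X_k(z)\|_2^2,\qquad [\![X]\!]=(\mathbb E\|X\|_w^2)^{1/2}.$$
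The *size* of a random $\mathbb R^n$-valued function $h$ is $n^{-1/4}[\![h]\!]$.

The function $z$ has size one, and $\|Az\|_w=n^{-1/4}\|A\|_F$.

A random function $X$ is *isotropic* if $\mathbb E\langle X(z),X(z')\rangle$ is a function $c_X(\theta)$ of $\theta$ alone. A random function with values in $(\mathbb R^n)^{\otimes q}$ is *equivariant* if $O^{\otimes q}X(O^T\cdot)$ has the law of $X$ for every $O\in O(n)$. Equivariant functions are isotropic.

We regard any polynomial in $v\in\mathbb R^M$ as a function on $\mathbb S$ by substituting the atom $v=\mathbf Dz^{\otimes d}$.

**Definition 2.4 (Weak coordinates).** A random polynomial map $f:\mathbb R^M\to\mathbb R^n$ gives *weak coordinates with error $\epsilon$* if, with high probability,
$$f=R\,(z+g(z)),$$
where $R=E[fz^T]$ is invertible, $g$ is equivariant, and $\|g\|_w=O_P(\epsilon n^{1/4})$. We set $g=0$ when $R$ is singular.

By construction, $g$ has no linear part. The *frame* $R$ is unknown to the learner.

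## 3 Algorithm

Cumulants add over independent summands. The moments of a single atom $v$ can therefore be estimated from the samples, whatever the value of $s$ (Appendix A.4). We describe CORAL in terms of exact moments of $v$, and account for sampling error in Section 5.5.

Divide the rows into *blocks* of size $m=\lceil n^{\gamma/2}\rceil$. Only a bounded number of blocks will be needed. Outputs of the same procedure, run on disjoint sets of blocks, are called *replicas*. Put
$$\epsilon_0=(nm)^{-1/2}.$$

### 3.1 Algorithm Overview

1. **Spectral Coordinate Recovery** produces weak coordinates with error $\epsilon_0$. These are the level-$0$ replicas.
2. **Replica Refinement** turns $4d+2$ replicas of level $j$ into one of level $j+1$. After a bounded number $J$ of levels, a regression gives an estimate $\widehat{\mathbf D}$.
3. **Moment Matching** improves $\widehat{\mathbf D}$ to any desired accuracy.

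### 3.2 Spectral Coordinate Recovery

For a block $b$, let $u^b\in\mathbb R^m$ be the restriction of $v$ to that block, divided by $m^{1/2}n^{d/4}$. The correlation of two atoms on this block satisfies
$$\mathbb E\langle u^b(z),u^b(z')\rangle=\theta^d.$$
This correlation is too noisy to serve directly as a weight. We pass it through a polynomial that suppresses the leading effects of the noise.

**Lemma 3.1 (Filter).** *Let $\xi\sim N(0,1)$ and $j_0=\lceil4/\gamma\rceil$. There is an odd polynomial $\psi$, depending only on $d$ and $\gamma$, such that*
$$E[\xi\psi(\xi^d)]=1,\qquad E[\psi^{(j)}(\xi^d)]=E[\xi\psi^{(j)}(\xi^d)]=0\quad(1\le j\le j_0).$$

The proof is in Appendix A.1. Let $\ell=\deg\psi$. Let $\Psi$ be the symmetric polynomial in $\ell$ variables, affine in each, with $\Psi(x,\dots,x)=\psi(x)$. Given $\ell$ blocks, the *correlation weight* of two atoms $v,v'$ is
$$\omega(v,v')=c_n\Psi\big(\langle u^1,u'^1\rangle,\dots,\langle u^\ell,u'^\ell\rangle\big),\qquad c_n=\frac{\sqrt n}{E[\theta\psi(\theta^d)]}\asymp\sqrt n.$$

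> **Algorithm 1: Spectral Coordinate Recovery**
>
> 1. On $\ell$ blocks, form the feature vector $h_0(v)=n^{1/4}\big(\bigotimes_{b\in S}u^b\big)_{S\subseteq\{1,\dots,\ell\}}$.
> 2. On $\ell$ other blocks, form $\omega$. Set $h(v)=E_{v'}[\omega(v,v')h_0(v')]$.
> 3. Repeat steps 1 and 2 on new blocks to obtain $\tilde h$.
> 4. Let the columns of $U$ be the top $n$ left singular vectors of $E[h\tilde h^T]$.
> 5. Return $f=U^Th$.

### 3.3 Replica Refinement

Different replicas have different frames. Three extra replicas suffice to bring them into a common, nearly orthogonal frame. Write $C(f,f')=E[ff'^T]$.

> **Algorithm 2: Alignment**
>
> *Input:* replicas $f_1,\dots,f_k$ and three further replicas $f',f'',f'''$.
>
> 1. Let $\Gamma$ be the symmetric part of $C(f',f'')\,C(f''',f'')^{-1}C(f''',f')$.
> 2. Return $\Gamma^{1/2}C(f_i,f')^{-1}f_i$ for $i=1,\dots,k$.

For a function $P:\mathbb S\to\mathrm{Sym}$, define the *regression operator*
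$$\mathbf L_P=\boldsymbol\Sigma^{-1}E[P(z)(z^{\otimes d})^T].$$
It is the identity when $P=z^{\otimes d}$. If $P$ is a polynomial in $v$, then $\mathbf L_PT_a=\boldsymbol\Sigma^{-1}E[v_aP]$ is computable from moments.

> **Algorithm 3: Refinement**
>
> *Input:* $4d-1$ aligned replicas and an unused block $b$.
>
> 1. Split the replicas into three groups of $d$ and a last group $q_1,\dots,q_{d-1}$. Let $P_0,P_1,P_2$ be the symmetrized tensor products of the first three groups. Let $Q=q_1\otimes\cdots\otimes q_{d-1}$, and let $p$ be the first factor of $P_0$.
> 2. *Dictionary update.* For $a\in b$ and $j=1,2$, compute $\widehat T_a^{(j)}=\boldsymbol\Sigma^{-1}E[v_aP_j]$.
> 3. *Code update.* Set $Z=P_0+\frac1m\sum_{a\in b}\big(v_a-\langle\widehat T_a^{(2)},P_0\rangle\big)\widehat T_a^{(1)}$.
> 4. Return
> $$f^+=n^{1-d}Z[Q]-p\sum_{j=1}^{(d-1)/2}\Big(\frac{\langle q_{2j-1},q_{2j}\rangle}{n}-1\Big).$$

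The last sum cancels the first-order effect of the errors in $Q$.

After $J$ levels we align $d$ replicas and form their symmetrized product $P$. The estimate $\widehat{\mathbf D}$ has rows $\boldsymbol\Sigma^{-1}E[v_aP]$ for all $a\le M$. We call this step the *readout*.

### 3.4 Moment Matching

Let $\Phi_t(\mathbf D)$ be the vector of all moments of $\mathbf Dz^{\otimes d}$ of order at most $t$, and let $\widehat\Phi$ be its estimate from the samples. Starting at $\widehat{\mathbf D}$, we run gradient descent on $\frac12\|\Phi_t(\cdot)-\widehat\Phi\|_2^2$. The bounded order $t$ and the step size are specified in Section 5.5.

### 3.5 Time Complexity

All polynomials above have bounded degree in $v$, so each has $n^{O(1)}$ coefficients. The first two stages perform a bounded number of products, contractions and matrix factorizations on arrays of this size. The last stage takes $n^{O(1)}\log(2/\varepsilon)$ gradient steps. The exponents depend only on $d$ and $\gamma$, and they are very large.

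## 4 Main Results

**Theorem 4.1.** *For every odd $d\ge3$ and every $\gamma\in(0,1]$, there is a constant $C$ with the following property. In the model of Definition 2.2, for any $s\ge1$ and $\varepsilon\in(0,1)$, CORAL uses $(ns)^C\varepsilon^{-2}$ samples and $(ns/\varepsilon)^C$ operations. With high probability over the dictionary and the samples, its output is $\varepsilon$-close to $\mathbf D$.*

The range of $M$ is the widest that moments of bounded order allow. If $M=n^{o(1)}$, there are only $n^{o(1)}$ such moments. Dictionaries modulo rotation have at least $MK-\binom n2$ degrees of freedom.

**Corollary 4.2 (Polynomial transformations).** *Let $d\ge3$ be odd and $n^\gamma\le M\le n^{1/\gamma}$. Let $F:\mathbb R^n\to\mathbb R^M$ have coordinates $\langle T_a,\xi^{\otimes d}\rangle$, where the $T_a$ are independent standard Gaussian tensors. From samples of $F(\xi)$ with $\xi\sim N(0,I_n)$, one can with high probability learn $F$ up to rotation, and its law in 2-Wasserstein distance, to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

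This is the case $s=1$. Coupling the latent vectors bounds the Wasserstein distance by $O(n^{d/2})$ times the parameter error.

Theorem 4.1 follows from four component results.

### 4.1 Guarantees for Spectral Coordinate Recovery

**Theorem 4.3.** *Algorithm 1 returns weak coordinates with error $\epsilon_0$. With high probability, its frame satisfies $\sigma_{\min}(R)\gtrsim1$.*

### 4.2 Guarantees for Replica Refinement

Let $\epsilon\le\epsilon_0$. We call a bounded number of functions $f_i$ *$\epsilon$-aligned* if, with high probability,
$$f_i=O(I+\Delta_i)(z+g_i),\qquad\|g_i\|_w=O_P(\epsilon n^{1/4}),\qquad\|\Delta_i\|_F=O_P(\sqrt n\,\epsilon^2),\tag{3}$$
where $O$ is orthogonal and the $g_i$ are independent and equivariant. The matrices $O$ and $\Delta_i$ may depend on everything else in an arbitrary way.

**Theorem 4.4 (Alignment).** *Applied to independent weak coordinates with error $\epsilon\le\epsilon_0$, Algorithm 2 returns $\epsilon$-aligned functions.*

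**Theorem 4.5 (Refinement).** *Suppose the inputs of Algorithm 3 are $\epsilon$-aligned. Suppose the rows in block $b$ are independent standard Gaussians, independent of the $g_i$. Then, with high probability,*
$$f^+=O(I+A)(z+g^+),\qquad\|A\|_F=O_P(m^{-1/2}),\qquad\|g^+\|_w=O_P(m^{-1/2}\epsilon\, n^{1/4}),$$
*where $g^+$ has no linear part. Moreover, the symmetrized product $P$ of any $d$ functions that are $\epsilon$-aligned satisfies*
$$\|\mathbf L_P-O^{\otimes d}\|_F=O_P(n^{(d+1)/2}\epsilon).\tag{4}$$

### 4.3 Guarantees for Moment Matching

Let $\mathcal T$ be the tangent space at $\mathbf D$ to the orbit $O(n)\cdot\mathbf D$.

**Theorem 4.6 (Local stability).** *There are constants $t$ and $C$ such that, with high probability,*
$$\|d\Phi_t(\mathbf D)\,\mathbf D'\|_2\ge n^{-C}\|\mathbf D'\|_F\qquad\text{for every }\mathbf D'\perp\mathcal T.$$

## 5 Proofs of Theoretical Guarantees

We rely on two elementary lemmas, proved in Appendices A.2 and A.3. The first says that the weak norm behaves well under products of independent functions.

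**Lemma 5.1 (Weak norm calculus).** *Let $X$ and $Y$ be independent and isotropic.*

1. $[\![X]\!]^2\asymp\|c_X\|_{L^2(\theta)}$.
2. $[\![X\otimes Y]\!]\lesssim[\![X]\!][\![Y]\!]$ *and* $\mathbb E\|E[XY^T]\|_F^2\lesssim[\![X]\!]^2[\![Y]\!]^2$.
3. *If $B$ is a random linear map independent of $X$, then* $[\![BX]\!]^2\le\|\mathbb EB^TB\|_2\,[\![X]\!]^2$.
4. *If $F(z)=n^{1-d}Bz^{\otimes(2d-1)}$ for a linear map $B$, then*
$$\|F\|_w\lesssim n^{1/4-d/2}\|B\|_F,\qquad\|F-F_1\|_w\lesssim n^{-1}\,n^{1/4-d/2}\|B\|_F.$$

The second lets us replace dependent quantities by independent Gaussian ones.

**Lemma 5.2 (Gaussian comparisons).** *All maps below take values in a Euclidean space.*

1. *If $B$ is bilinear and $\xi,\xi'$ are independent standard Gaussian vectors, then*
$$\mathbb E\|B(\xi,\xi)-\mathbb EB(\xi,\xi)\|^2\le2\,\mathbb E\|B(\xi,\xi')\|^2.$$
2. *If $F(\Delta_1,\dots,\Delta_k)$ is affine in each matrix argument and the $G_i$ are independent standard Gaussian matrices, then*
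$$\sup_{\|\Delta_i\|_F\le\eta}\|F(\Delta_1,\dots,\Delta_k)\|^2\le2^k\,\mathbb E\|F(\eta G_1,\dots,\eta G_k)\|^2.$$

We also record why errors are always equivariant. Replacing $\mathbf D$ by $O\cdot\mathbf D$ preserves both its law and all moments of $v$. A polynomial $f$ computed from these moments is therefore unchanged as a polynomial in $v$. As a function on $\mathbb S$ it becomes $f(O^T\cdot)$, so its error becomes $Og(O^T\cdot)$.

### 5.1 Proofs for Spectral Coordinate Recovery

We first show that correlation weighting is close to the projection onto linear functions. Write $(\Omega X)(z)=E_{z'}[\omega(z,z')X(z')]$.

**Lemma 5.3.** *If $X$ is isotropic and independent of the blocks used in $\omega$, then* $[\![\Omega X-X_1]\!]\lesssim\epsilon_0[\![X]\!]$.

*Proof.* Let $k_b=\langle u^b(z),u^b(z')\rangle$ and $\varphi_j(\theta)=\psi^{(j)}(\theta^d)$. Expanding $\Psi$ around $(\theta^d,\dots,\theta^d)$ gives
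$$\omega=c_n\sum_{S\subseteq\{1,\dots,\ell\}}\frac{(\ell-|S|)!}{\ell!}\,\varphi_{|S|}(\theta)\prod_{b\in S}(k_b-\theta^d).$$

Consider first $S=\emptyset$. By (1), this kernel fixes linear functions and annihilates even harmonics. It multiplies the remaining harmonics by $O(1/n)$. Its contribution to the error is thus $O([\![X]\!]/n)$, and $1/n\le\epsilon_0$.

Now let $|S|=j\ge1$. Apply Lemma 5.2(1) in each block of $S$. At the cost of a constant, we may replace $k_b-\theta^d$ by $\langle u^b(z),\tilde u^b(z')\rangle$, where $\tilde u^b$ is an independent copy of $u^b$. Call the resulting function $Y$. Write $\theta_{zx}=\langle z,x\rangle/\sqrt n$. Then
$$\mathbb E\big[\langle u^b(z),\tilde u^b(z')\rangle\langle u^b(x),\tilde u^b(x')\rangle\big]=m^{-1}\theta_{zx}^d\,\theta_{z'x'}^d .$$
So, up to a constant factor,
$$c_Y(\theta_{zx})=c_n^2m^{-j}\,\theta_{zx}^{dj}\;E_{z',x'}\big[\varphi_j(\theta_{zz'})\,\varphi_j(\theta_{xx'})\,\theta_{z'x'}^{dj}c_X(\theta_{z'x'})\big].$$

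By (1), the average on the right is the polynomial $\theta^{dj}c_X(\theta)$ with its $\chi_k$-coefficient multiplied by $\lambda_k(\varphi_j)^2$. Multiplication by $\theta^{dj}$ is bounded in $L^2(\theta)$ on polynomials of bounded degree. Lemma 5.1(1) therefore gives
$$[\![Y]\!]^2\lesssim n\,m^{-j}\max_k\lambda_k(\varphi_j)^2\,[\![X]\!]^2.$$

In all cases $|\lambda_k(\varphi_j)|\lesssim n^{-k/2}$. For $j\le j_0$, Lemma 3.1 also makes $\lambda_0(\varphi_j)$ and $\lambda_1(\varphi_j)$ of order at most $1/n$. The factor in front of $[\![X]\!]^2$ is then $O(1/(nm))$. For $j>j_0$ we have $m^{j-1}\ge n^2$, which gives the same bound. ∎

*Proof of Theorem 4.3.* Since $c_{u^b}=\theta^d$, Lemma 5.1 gives $[\![h_0]\!]\lesssim n^{1/4}$. Let $Vz$ be the linear part of $h_0$.

We first bound $\sigma_{\min}(V)$ from below. Form the correlation weight $\omega_0$ on the blocks of $h_0$ itself. It equals $h_0(z)^T\Lambda h_0(z')$ for a diagonal matrix $\Lambda$ with bounded entries. Applied to the deterministic function $z$, it produces $V^T\Lambda h_0(z)$, whose linear part is $V^T\Lambda Vz$. Lemma 5.3 yields
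$$\|V^T\Lambda V-I\|_F=O_P(\sqrt n\,\epsilon_0)=O_P(m^{-1/2}).$$
Hence $\sigma_{\min}(V)\gtrsim1$ with high probability.

Next apply Lemma 5.3 to $h=\Omega h_0$. We obtain $h=V'z+e$, where $e$ is isotropic with no linear part, and
$$\|V'-V\|_F=O_P(m^{-1/2}),\qquad[\![e]\!]\lesssim\epsilon_0n^{1/4}.$$
The same holds for $\tilde h=\tilde V'z+\tilde e$. By Lemma 5.1(2),
$$E[h\tilde h^T]=V'\tilde V'^T+N,\qquad\|N\|_F=O_P(\sqrt n\,\epsilon_0^2).$$

The first term has rank $n$, and with high probability its $n$-th singular value is at least a constant $c>0$. By Wedin's theorem (1972), the sine of the largest angle between the ranges of $U$ and $V'$ is $O(\|N\|_2/c)$, which tends to zero in probability. So $R=U^TV'$ satisfies $\sigma_{\min}(R)\gtrsim1$. The error $g=R^{-1}U^Te$ has the required weak norm. ∎

### 5.2 Proofs for Alignment

We use the following truncation here and in Section 5.3. For a fixed constant $\beta$, replace $g_i$ by zero whenever $\|g_i\|_w>\beta\epsilon n^{1/4}$. This preserves independence and equivariance. The probability that it changes anything is arbitrarily small for large $\beta$. To prove an $O_P$ bound, we may therefore assume that each $g_i$ has size $O(\epsilon)$. Similarly, we may assume that the bound on $\|\Delta_i\|_F$ in (3) holds surely.

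*Proof of Theorem 4.4.* Consider two replicas $R_i(z+g_i)$ and $R_j(z+g_j)$. Their errors have no linear part, so their cross moment is
$$R_i(I+N_{ij})R_j^T,\qquad N_{ij}=E[g_ig_j^T].$$
Lemma 5.1(2) gives $\|N_{ij}\|_F=O_P(\sqrt n\,\epsilon^2)$, which tends to zero.

Let $R'$ be the frame of $f'$. The other frames cancel in the definition of $\Gamma$, leaving $\Gamma=R'(I+N)R'^T$ with $N$ symmetric and $\|N\|_F=O_P(\sqrt n\,\epsilon^2)$. The matrix $B=\Gamma^{1/2}R'^{-T}$ satisfies $B^TB=I+N$. Hence $B=O(I+N)^{1/2}$ for an orthogonal $O$.

Write $C(f_i,f')=R_i(I+N_i)R'^T$. The $i$-th output is then
$$O(I+N)^{1/2}(I+N_i)^{-1}(z+g_i),$$
which has the form (3). ∎

### 5.3 Proofs for Refinement

Let $\mathbf H=\frac1m\sum_{a\in b}T_aT_a^T$, so that $\mathbb E\mathbf H=I$. The next lemma bounds every operation in Algorithm 3.

**Lemma 5.4.** *Let $P$ be the symmetrized product of $d$ independent equivariant vector functions whose sizes have product $\pi$. Put $\mathbf L=\mathbf L_P$. Then*
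$$\mathbb E\|\mathbf L\|_F^2\lesssim\pi^2n^d,\qquad\|\mathbb E\,\mathbf L\mathbf L^T\|_2\lesssim\pi^2.\tag{5}$$
*Let $X$ and $Q$ be equivariant, with values in $\mathrm{Sym}$ and $(\mathbb R^n)^{\otimes(d-1)}$ respectively. If $P,X,Q,\mathbf H$ are independent, then*
$$[\![\mathbf L^TX]\!]\lesssim\pi[\![X]\!],\tag{6}$$
$$[\![(\mathbf LX)[Q]]\!]\lesssim\pi\,n^{(d-1)/2}[\![X]\!][\![Q]\!],\tag{7}$$
$$[\![(\mathbf L(\mathbf H-I)X)[Q]]\!]\lesssim\pi\,(n/m)^{1/2}[\![X]\!][\![Q]\!].\tag{8}$$

*Proof.* By Lemma 5.1(2), $[\![P]\!]\lesssim\pi n^{d/4}$ and $\mathbb E\|\boldsymbol\Sigma\mathbf L\|_F^2\lesssim\pi^2n^d$. The first bound in (5) follows from (2).

The symmetric operator $\mathbb E\,\mathbf L\mathbf L^T$ commutes with $O(n)$. It is therefore a scalar $\mu_k\ge0$ on each irreducible summand of $\mathrm{Sym}$. We have just shown that $\sum_k\mu_k\sigma_k^2N_k\lesssim\pi^2n^d$, so (2) gives $\mu_k\lesssim\pi^2$. This proves (5). Lemma 5.1(3) then gives (6).

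For (7), let $B$ be the linear map $X\otimes Q\mapsto(\mathbf LX)[Q]$. It satisfies $\|B\|_F=\|\mathbf L\|_F$. The operator $\mathbb EB^TB$ commutes with $O(n)$, so its eigenspaces are invariant subspaces of $(\mathbb R^n)^{\otimes(2d-1)}$.

Every nonzero invariant subspace has dimension at least $n$. Indeed, it contains a common eigenvector of the coordinate sign changes. The character of this vector is indexed by a set of coordinates of odd cardinality at most $2d-1$. Permuting coordinates produces at least $n$ distinct characters.

Hence $\|\mathbb EB^TB\|_2\le n^{-1}\mathbb E\|\mathbf L\|_F^2\lesssim\pi^2n^{d-1}$. Parts (2) and (3) of Lemma 5.1 give (7).

For (8), Lemma 5.2(1) lets us replace the function by
$$\frac1m\sum_{a\in b}\langle T_a',X\rangle\,(\mathbf LT_a)[Q],$$
where the $T'_a$ are independent copies of the $T_a$. The summands are orthogonal, and each is a product of two independent isotropic functions. The first factor satisfies $[\![\langle T_a',X\rangle]\!]=[\![X]\!]$. By (5), the covariance of $\mathbf LT_a$ has norm $O(\pi^2)$. So each of the $n$ coordinates of the second factor has mean squared weak norm $O(\pi^2[\![Q]\!]^2)$. Lemma 5.1(2) completes the proof. ∎

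*Proof of Theorem 4.5.* Algorithm 3 commutes with a common rotation of its inputs, so we take $O=I$. After truncation, each $g_i$ has size $O(\epsilon)$ and $\|\Delta_i\|_F\le\eta$, where $\eta\asymp\sqrt n\,\epsilon^2$. Put $\delta=\sqrt n\,\eta$. Since $\epsilon\le\epsilon_0\le1/m$,
$$\eta\lesssim\epsilon m^{-1/2},\qquad\delta\lesssim1/m,\qquad\epsilon_0\delta\lesssim\epsilon/m.\tag{9}$$

Each input is a sum of four pieces,
$$z+\Delta_iz+g_i+\Delta_ig_i .$$
Every expression below is affine in each $\Delta_i$. By Lemma 5.2(2), we may bound it by substituting $\eta G_i$ for $\Delta_i$. After this substitution, pieces from different inputs are independent and equivariant. The four pieces have sizes at most of order $1$, $\delta$, $\epsilon$ and $\delta\epsilon$.

Expanding $P-z^{\otimes d}$ and applying (5) gives $\|\mathbf L_P-I\|_F=O_P(n^{d/2}(\epsilon+\delta))$. Since $\delta\lesssim\sqrt n\,\epsilon$, this proves (4).

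Now write $\mathbf L_j=\mathbf L_{P_j}$ and $\rho=z^{\otimes d}-\mathbf L_2^TP_0$. Then $Z=P_0+\mathbf L_1\mathbf H\rho$. We split $f^+=\bar f+f^\sharp$, where
$$f^\sharp=n^{1-d}(\mathbf L_1(\mathbf H-I)\rho)[Q],$$
$$\bar f=n^{1-d}\big(P_0+\mathbf L_1z^{\otimes d}-\mathbf L_1\mathbf L_2^TP_0\big)[Q]-p\sum_j\Big(\frac{\langle q_{2j-1},q_{2j}\rangle}n-1\Big).$$

**Step 1: the fluctuation $f^\sharp$.** The function $\rho$ vanishes when every input equals $z$. After the Gaussian substitution, (6) therefore gives $[\![\rho]\!]\lesssim(\epsilon+\delta)n^{d/4}$. Also $[\![Q]\!]\lesssim n^{(d-1)/4}$. By (8) and (9), and since $d\ge3$, the size of $f^\sharp$ is at most of order
$$n^{1-d/2}m^{-1/2}(\epsilon+\delta)\le\epsilon_0(\epsilon+\delta)\lesssim\epsilon/m.$$

**Step 2: mixed terms of $\bar f$.** Each summand of $\bar f$ is multilinear in the inputs it contains. On independent equivariant inputs, its size is at most a constant times the product of their sizes. For the first three summands this follows from (6) and (7), using $\mathbf L=I$ for the first. For $p\langle q,q'\rangle/n$ it follows from Lemma 5.1(2), because the trace on $\mathbb R^n\otimes\mathbb R^n$ has operator norm $\sqrt n$.

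Expand all inputs into their four pieces. Consider the terms containing some $g_i$ together with at least one further factor $g_j$ or $\Delta_j$. Their total size is $O(\epsilon(\epsilon+\delta))=O(\epsilon/m)$.

**Step 3: terms with one $g$ and no $\Delta$.** There are four cases.

- If $g$ occurs in $P_0$, then $\mathbf L_1=\mathbf L_2=I$, and the two occurrences of $P_0$ cancel. The sum multiplying $p$ is zero.
- If $g$ occurs in $P_1$, the term vanishes because $\rho=0$.
- If $g$ occurs in $Q$, the contraction contributes $z\langle z,g\rangle/n$. The final sum subtracts exactly this quantity.
- If $g$ occurs in $P_2$, the term is $-n^{1-d}(\mathbf L^Tz^{\otimes d})[z^{\otimes(d-1)}]$, where $\mathbb E\|\mathbf L\|_F^2\lesssim\epsilon^2n^d$ by (5). By Lemma 5.1(4), its linear part has size $O(\epsilon)$ and the remainder has size $O(\epsilon/n)$.

**Step 4: terms with no $g$.** Here we bound directly in terms of the $\Delta_i$. We have $P_j=S_jz^{\otimes d}$ and $Q=S_3z^{\otimes(d-1)}$, with $\|S_j-I\|_2\lesssim\eta$. Then $\mathbf L_j=\boldsymbol\Sigma^{-1}S_j\boldsymbol\Sigma$, and (2) gives
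$$\|\mathbf L_j-I\|_F\lesssim\eta n^{d/2}.$$

We also have $\|\mathbf L_1\|_2\lesssim1$. To see this, fix a unit tensor $x$, apply Lemma 5.2(2) to $\mathbf L_1^Tx$, and use the second bound in (5) with $\delta\lesssim1$. It follows that
$$\|S_0+\mathbf L_1(I-\mathbf L_2^TS_0)-I\|_F\lesssim\eta n^{d/2}.$$

The first part of $\bar f$ is thus $z+n^{1-d}Bz^{\otimes(2d-1)}$ with $\|B\|_F\lesssim\eta n^{d/2}$. By Lemma 5.1(4), it differs from $z$ by a function of size $O(\eta)$. The second part of $\bar f$ is an odd function, bounded pointwise by $O(\eta\sqrt n)$, so it too has size $O(\eta)$.

**Conclusion.** By the four steps and (9), $f^+=(I+A)z+e$, where $Az$ has size $O(\epsilon)$, and $e$ has no linear part and size $O(\epsilon m^{-1/2})$. In particular, $\|A\|_F=O_P(\sqrt n\,\epsilon)=O_P(m^{-1/2})$. Take $g^+=(I+A)^{-1}e$. ∎

By induction, Theorems 4.3–4.5 show that level-$J$ replicas are weak coordinates with error $\epsilon_0m^{-J/2}$. The readout applies the same operator $\mathbf L_P$ to every row, including rows that have already been used. So (4) gives
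$$\|\widehat{\mathbf D}-O\cdot\mathbf D\|_F=O_P(n^{C_0}m^{-J/2}),\tag{10}$$
where $C_0$ does not depend on $J$.

### 5.4 Proofs for Moment Matching

We prove Theorem 4.6 by differentiating a polynomial version of the algorithm. This version is used only in the proof, so it may depend on $\mathbf D$.

*Proof of Theorem 4.6.* Fix a number of levels $J$, to be chosen later. Throughout, $C$ denotes exponents that do not depend on $J$.

**A one-parameter family.** Replace each level-$0$ replica $f$ by $R^{-1}f$, and freeze its coefficients as a polynomial in $v$. With high probability they are at most $n^C$. Let $\mathbf D'$ be an independent copy of $\mathbf D$, and put
$$\mathbf D_\tau=\cos\tau\;\mathbf D+\sin\tau\;\mathbf D'.$$

Evaluate the frozen polynomials at $\mathbf D_\tau z^{\otimes d}$. With high probability they change by at most $|\tau|n^C$, uniformly on $\mathbb S$. So there is $\tau_0=n^{-C}$ such that, for each $|\tau|\le\tau_0$, they remain weak coordinates with error $\epsilon_0$. Their frames are within $O_P(m^{-1/2})$ of $I$ in Frobenius norm. They are independent because they use disjoint rows of the pair $(\mathbf D,\mathbf D')$. The unused rows of $\mathbf D_\tau$ are independent standard Gaussians.

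**A polynomial algorithm.** Run $J$ levels of refinement and the readout on the exact moments of $\mathbf D_\tau$. Make one change: replace each alignment matrix by its Taylor polynomial of degree $J'$ in the cross moments, expanded at the identity.

By induction, all frames and cross moments stay within $O_P(m^{-1/2})$ of $I$ in Frobenius norm. This norm is submultiplicative, so the Taylor remainder is $O_P(m^{-J'/2})$. For a large bounded $J'$, the remainder is absorbed into $\Delta_i$ in (3) at every level. Errors remain equivariant, because the modified procedure commutes with a simultaneous rotation of $\mathbf D$, $\mathbf D'$ and the frozen replicas. Theorem 4.5 therefore applies at every level and continues the induction.

The output has the form $\mathcal A(\Phi_t(\mathbf D_\tau))$. Here $t$ is bounded, and $\mathcal A$ is a polynomial map of bounded degree whose coefficients are $n^{O_J(1)}$ with high probability. The map $\mathcal A$ depends on $\mathbf D$, but not on $\mathbf D'$ or $\tau$.

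Let $R_\tau$ be the frame of the first aligned replica in the readout. Define
$$e_1(\tau)=\mathcal A(\Phi_t(\mathbf D_\tau))-R_\tau\cdot\mathbf D_\tau,\qquad e_2(\tau)=R_\tau^TR_\tau-I,\qquad e_3(\tau)=R_\tau-I.$$
Put $\kappa=m^{-J/2}$. By (3) and (4), for each $|\tau|\le\tau_0$ the norms of $e_1$ and $e_2$ are $O_P(n^C\kappa)$. The norm of $e_3$ is $O_P(1)$.

**Differentiation.** Each $e_i$ is a trigonometric polynomial in $\tau$ of some bounded degree $q$. With $x=\tan(\tau/2)$, the function $(1+x^2)^qe_i$ is a polynomial in $x$ of degree at most $2q$. Interpolate it at $2q+1$ equally spaced points of $[0,\tau_0/4]$. This shows that the derivative $\dot e_i(0)$ obeys the same bound as $e_i$, multiplied by $1/\tau_0$.

Given $\mathbf D$, this derivative is a linear function $\mathcal M_i\mathbf D'$. If $\mathbf V$ is a top right singular vector of $\mathcal M_i$, then
$$\|\mathcal M_i\mathbf D'\|\ge\|\mathcal M_i\|_2\,|\langle\mathbf V,\mathbf D'\rangle|,$$
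and the last inner product is standard normal. So the bounds hold for the operator norms $\|\mathcal M_i\|_2$. We may now let $\mathbf D'$ be an arbitrary direction of unit norm, and all estimates are uniform in it.

Set $B=R_0^{-1}\dot R_0$. Let $B*\mathbf D$ denote the derivative of $(I+xB)\cdot\mathbf D$ at $x=0$. The bound on $\dot e_3$ gives $\|B\|_F=O_P(n^C)$. The identity
$$B+B^T=\dot e_2(0)-B^Te_2(0)-e_2(0)B$$
then gives $\|B+B^T\|_F=O_P(n^C\kappa)$. The space $\mathcal T$ consists of the matrices $A*\mathbf D$ with $A$ skew-symmetric. Thus $B*\mathbf D$ lies within $O_P(n^C\kappa)$ of $\mathcal T$. Finally, the bound on $\dot e_1$ reads
$$d\mathcal A\;d\Phi_t(\mathbf D)\,\mathbf D'=R_0\cdot(\mathbf D'+B*\mathbf D)+O_P(n^C\kappa).$$

Choose $J$ so large that $n^C\kappa\to0$. With high probability, the right side has norm at least $1/2$ for every unit $\mathbf D'\perp\mathcal T$. Since $\|d\mathcal A\|_2\le n^{O_J(1)}$ at $\Phi_t(\mathbf D)$, the theorem follows. ∎

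### 5.5 Proof of Theorem 4.1

Fix $t$ and $\sigma=n^{-C}$ as in Theorem 4.6. The group $O(n)$ acts by isometries and preserves $\Phi_t$, so that theorem holds at every point of the orbit of $\mathbf D$. With high probability, the first two derivatives of $\Phi_t$ are bounded by some $\Lambda=n^{O(1)}\ge1$ within distance one of the orbit. We use the step size $\Lambda^{-2}$. Let $\nu=\|\widehat\Phi-\Phi_t(\mathbf D)\|_2$.

Consider an iterate at distance $r\le1$ from the orbit. Write it as $\mathbf D_*+\mathbf D'$, where $\mathbf D_*$ is a nearest point of the orbit. Then $\mathbf D'$ is orthogonal to the tangent space at $\mathbf D_*$. This tangent space is the kernel of $\mathcal J=d\Phi_t(\mathbf D_*)$. The gradient at the iterate is
$$\mathcal J^T\mathcal J\mathbf D'+O(\Lambda^2r^2+\Lambda\nu).$$
So the distance $r^+$ of the next iterate from the orbit satisfies
$$r^+\le(1-\sigma^2/\Lambda^2)\,r+O(r^2+\nu).\tag{11}$$

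By (10), a bounded number of levels makes the initial distance at most $\sigma^2/(n\Lambda^2)$ with high probability. By Appendix A.4, this remains true when the first two stages use estimated moments. The same appendix shows that $(ns)^{O(1)}\varepsilon^{-2}$ samples give $\nu\le\varepsilon\sigma^4/(n^2\Lambda^4)$.

By (11), the iterates then stay within distance $\sigma^2/(n\Lambda^2)$ of the orbit. They reach distance $\varepsilon$ after $O(\Lambda^2\sigma^{-2}\log(2/\varepsilon))$ steps. Section 3.5 gives the running time. ∎

## 6 Conclusion

Gaussian tensor dictionaries of odd degree can be learned in polynomial time at every polynomial overcompleteness. In particular, a dense random polynomial generator can be learned in regimes where it cannot be inverted. The reason is that alternating minimization needs only the joint moments of its codes, and independent replicas can supply these moments without decoding any sample.

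Several questions remain open. For even $d$, the data are invariant under $z\mapsto-z$, so weak coordinates would have to approximate $zz^T$, and our proof does not cover this case. The proof also uses the independence and rotation invariance of the rows, and we do not know whether a smoothed or deterministic condition suffices. Finally, our exponents are far too large for practical use. Determining the true sample complexity of efficient learning would require a much more economical use of replicas.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 3.1

On odd polynomials, define $\mathcal F_j(\psi)=E[\xi\psi^{(j)}(\xi^d)]$ for even $j$, and $\mathcal F_j(\psi)=E[\psi^{(j)}(\xi^d)]$ for odd $j$. The other expectations in the lemma vanish by parity. It suffices to show that $\mathcal F_0$ is not a linear combination of $\mathcal F_1,\dots,\mathcal F_{j_0}$.

Take $\psi(x)=x^k$ with $k$ odd. Then $\mathcal F_0(\psi)=E\xi^{dk+1}$. For $j\ge1$, $\mathcal F_j(\psi)$ is at most $k^j$ times an even moment of $\xi$ whose order is smaller by at least $dj$. Since $E\xi^{2i+2}=(2i+1)E\xi^{2i}$,
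$$\mathcal F_j(x^k)/\mathcal F_0(x^k)=O(k^{j-dj/2}).$$
As $d\ge3$, this ratio tends to zero as $k\to\infty$. No such linear relation can hold. ∎

### A.2 Proof of Lemma 5.1

The integral operator with kernel $c_X$ has trace $\mathbb E\,E\|X_k\|_2^2$ on the harmonics of degree $k$. By (1),
$$c_X=\sum_kN_k^{-1/2}\,\big(\mathbb E\,E\|X_k\|_2^2\big)\,\chi_k.$$
The coefficients are nonnegative, and only a bounded number are nonzero. Their sum and their Euclidean norm are therefore comparable. This proves (1).

By independence, $c_{X\otimes Y}=c_Xc_Y$. The moments of $\theta$ converge to Gaussian moments, so the $L^2(\theta)$ and $L^4(\theta)$ norms are uniformly equivalent on polynomials of bounded degree. This gives the first claim of (2). The second follows from $\mathbb E\|E[XY^T]\|_F^2=E[c_X(\theta)c_Y(\theta)]$ and the Cauchy–Schwarz inequality.

Part (3) follows by conditioning on $X$, since $(BX)_k=BX_k$.

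For (4), put $q=2d-1$. Consider the map sending a tensor $x$ to the degree-$k$ part of $\langle x,z^{\otimes q}\rangle$. Its squared operator norm into $L^2(\mathbb S)$ is $\lambda_k(n^{q/2}\theta^q)\lesssim n^{(q-k)/2}$. Summing over the rows of $B$ gives
$$n^{-k/2}E\|F_k\|_2^2\lesssim n^{3/2-d-k}\|B\|_F^2.$$
Only odd $k$ occur. Summing over $k\ge1$, and then over $k\ge3$, gives the two bounds. ∎

### A.3 Proof of Lemma 5.2

For (1), it suffices to treat a scalar form $\xi^TB\xi'$. The left side equals $2\|(B+B^T)/2\|_F^2$, and the right side equals $2\|B\|_F^2$.

For (2), write $F=\sum_SF_S$, where $F_S$ is multilinear in $(\Delta_i)_{i\in S}$. Let $\|F_S\|_F$ be the Euclidean norm of its coefficient array. When every $\|\Delta_i\|_F\le\eta$, the value of $F_S$ has norm at most $\eta^{|S|}\|F_S\|_F$. On the other hand,
$$\mathbb E\|F(\eta G_1,\dots,\eta G_k)\|^2=\sum_S\eta^{2|S|}\|F_S\|_F^2 .$$
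The Cauchy–Schwarz inequality over the $2^k$ subsets finishes the proof. ∎

### A.4 Estimating the Moments

With high probability, $\|\mathbf D\|_F\le n^{O(1)}$. On this event, each monomial of bounded degree in $y$ has variance $(ns)^{O(1)}$. By Chebyshev's inequality, $(ns)^{O(1)}\nu^{-2}$ samples estimate all their means to total error $\nu\le1$, with probability at least $1-1/n$.

Convert these moments to cumulants, divide by $s$, and convert back. This gives the moments of $wv$. Dividing by the even moments of $W$, which are at least one, gives the even moments of $v$. Its odd moments vanish because $d$ is odd. The conversions are polynomial maps of bounded degree, so they magnify the error by at most $(ns)^{O(1)}$.

It remains to check that the first two stages are stable. In the exact computation, the following hold with high probability.

- All arrays have $n^{O(1)}$ entries, each of magnitude $n^{O(1)}$.
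- The singular value gap in Algorithm 1 is bounded below, by the proof of Theorem 4.3.
- Every matrix that Algorithm 2 inverts, or whose square root it takes, has smallest singular value bounded below. This holds because the frames do.

Each operation is therefore $n^{O(1)}$-Lipschitz in a neighborhood of radius $n^{-O(1)}$ of its exact input. In Algorithm 1 this statement applies to the singular subspace. The choice of an orthonormal basis for it is immaterial, since it changes the frame but not the error $g$.

There are only a bounded number of operations. A sufficiently small inverse-polynomial moment error thus changes $\widehat{\mathbf D}$, up to rotation, by less than any prescribed inverse polynomial. The same argument allows the matrix factorizations to be computed approximately. ∎
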